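# MINIMAX KERNEL ESTIMATION FOR LÉVY DRIVEN STOCHASTIC CONVOLUTIONS OBSERVED WITH NOISE: JUMPS IMPROVE THE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent copies of $X(t)=\int_0^t a(t-v)dZ(v)$, each at $n\ge3$ independent uniform times of $[0,1]$, with measurement errors of unknown law and bounded variance. The driver $Z$ is a normalized Lévy martingale with bounded sixth moment. The kernel $a$ is Hölder of order $s\ge1$, and $a(0)$ is bounded below by a positive constant. We determine the minimax rate for $a$ and $a^2$ under the squared $\mathbb L^2([0,S])$ loss, for any fixed $S<1$. It is $N^{-1}+(Nn^2)^{-2s/(2s+3)}$ if $Z$ is a Brownian motion, and $N^{-1}+(Nn^3)^{-2s/(2s+3)}$ over drivers of unknown law with a nondegenerate jump part. One estimator attains both rates. Adaptation to $s$ in a bounded range costs at most a factor $\log N$.

**Mathematics Subject Classification (2020):** 62G05, 62C20, 62M09, 60G51.

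**Keywords and phrases:** Continuous time moving average. Functional data. Lévy processes. Measurement error. Minimax rate. Stochastic convolution.

## 1. Introduction

This paper is about the stochastic convolution

$$X(t)=\int_0^t a(t-v)\,dZ(v),\qquad 0\le t\le 1,\tag{1}$$

driven by an unobserved Lévy process $Z$ such that $Z(1)$ has mean 0 and variance 1. The goal is to estimate the kernel $a$, or its square, from the pairs $(T_{ij},Y_{ij})$, where

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le N,\quad 1\le j\le n.\tag{2}$$

The $X_i$ are copies of $X$, the $T_{ij}$ are uniform on $[0,1]$, and the $\varepsilon_{ij}$ are identically distributed errors. All these variables are independent. This is the standard sampling scheme of functional data analysis, see Yao *et al.* (2005).

Most work on inference for moving averages uses one long stationary path. See Brockwell *et al.* (2013) and Kampf *et al.* (2017) for the kernel, and Belomestny *et al.* (2019) for the Lévy measure. Estimation of $a^2$ from independent paths of (1) was studied by Comte and Genon-Catalot (2021a) for a Brownian driver and by Comte and Genon-Catalot (2021b) for a pure jump driver. Their paths are recorded continuously and without error. When $a$ is $C^1$ and $a(0)\neq0$, their bounds give the rate $N^{-2s/(2s+1)}$ at regularity $s$, for both kinds of driver. The second paper also bounds a discretization error, which is negligible in the trigonometric basis for exact observations with step $N^{-7/4}$. It ends by raising the question of optimality, and mentions drivers having both components.

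We find the optimal rates under (2), for Hölder kernels of order $s\ge1$ with $a(0)$ bounded away from zero, drivers with six moments, and the squared $\mathbb L^2([0,S])$ loss with $S<1$. The two kinds of driver turn out to differ.

| Driver | Minimax risk | Of order $1/N$ when |
|---|---|---|
| Brownian motion | $N^{-1}+(Nn^2)^{-2s/(2s+3)}$ | $n\gtrsim N^{3/(4s)}$ |
| Unknown, with nondegenerate jumps | $N^{-1}+(Nn^3)^{-2s/(2s+3)}$ | $n\gtrsim N^{1/(2s)}$ |

The exponent 3 depends neither on the activity of the jumps nor on the presence of a Brownian part. With jumps, $N^{1/(2s)}$ noisy points per path give the parametric rate, which improves on the above bound for continuous records. This is the threshold found by Cai and Yuan (2011) for a mean function, although the process in (1) is centered and its input is hidden.

Here is a heuristic reason for the exponents. A path provides about $n^2$ pairs of observations, and the signal that a pair carries on $a$ is proportional to the local variance of $Z$. A jump can be located within a window of length about $1/n$, where this local variance is of order $n$. Only about $n$ pairs start in the window, but each carries $n^2$ times more information. The difficulty is that, below the threshold, the optimal bandwidth is smaller than $1/n$. Aligning the paths on their detected jumps and averaging would therefore blur the kernel. Detection also creates a selection bias, which depends on all the unknown laws.

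Several ingredients have predecessors. Products of distinct observations are used by Yao *et al.* (2005) to remove the error variance. Mohammadi *et al.* (2021) use derivatives of the covariance to obtain upper bounds for the coefficients of diffusions sampled as in (2). That a non-Gaussian input helps to *identify* a linear filter is classical (Lii and Rosenblatt (1982)). Bendory *et al.* (2019) discuss detection followed by averaging, and third order autocorrelations, for a finite dimensional signal repeated at unknown places in noise. To our knowledge, neither rate in the table was known.

Section 2 gives the assumptions. In Section 3, we construct the estimator and bound its risk. Section 4 gives the lower bounds, and Section 5 deals with adaptation. Concluding remarks are in Section 6, proofs in Section 7, and auxiliary inequalities in Section 8.

## 2. Lévy driven moving averages observed with noise

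Let $\sigma^2$ be the Gaussian coefficient of $Z$ and $\nu$ its Lévy measure, so that $\sigma^2+\int x^2\nu(dx)=1$. We fix $R\ge2$, $\bar s\ge1$ and $S\in(0,1)$. Throughout, $1\le s\le\bar s$, $N\ge1$ and $n\ge3$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $R,\bar s,S$.

**[H1]** $\int x^6\nu(dx)\le R$, $\ \mathbb E\varepsilon_{11}=0$ and $\mathbb E\varepsilon_{11}^2\le R$.

**[H2]($s$)** The kernel belongs to the set $\mathcal A_s$ of functions on $[0,1]$ such that, with $k$ the largest integer strictly less than $s$,
$$a(0)\ge 1/R,\qquad \max_{0\le j\le k}\|a^{(j)}\|_\infty\le R,\qquad |a^{(k)}(t)-a^{(k)}(u)|\le R|t-u|^{s-k}.$$

**[H3]** $\nu(\{x:1/R\le|x|\le R\})\ge1/R$.

Every non-Brownian driver with a finite sixth moment satisfies the conditions on $\nu$ for $R$ large enough. The positivity of $a(0)$ fixes the sign of $a$. The sets $\mathcal A_s$ decrease with $s$, and their elements are $R$-Lipschitz.

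We extend $a$ and its a.e. derivative $a'$ by 0 outside $[0,1]$. We write $\|f\|$ and $\|f\|_\tau$ for the norms of $\mathbb L^2(\mathbb R)$ and $\mathbb L^2((-\infty,\tau])$. Set
$$I(f)=\int_0^1f\,dZ,\qquad V_f(r)=I(f(r-\cdot)).$$
By the stochastic Fubini theorem, $X$ has the càdlàg version

$$X(t)=a(0)Z(t)+\int_0^tV_{a'}(r)\,dr.\tag{3}$$

The two rates are denoted by
$$\rho_q=\rho_q(s,N,n)=\frac1N+(Nn^q)^{-2s/(2s+3)},\qquad q=2,3.$$

## 3. Estimation of the kernel

We split $\{1,\dots,n\}$ into three groups $J_0,J_1,J_2$ of size $m=\lfloor n/3\rfloor$, discarding any remainder. We fix three $C^\infty$ functions:

- $K$ is supported in $[-1,0]$, with $\int K=1$ and $\int x^jK(x)dx=0$ for $1\le j\le\bar s$;
- $\chi$ is a probability density with compact support in $(0,1)$;
- $\varphi$ takes values in $[0,1]$, has compact support in $(-1,1)$, and equals 1 on $[-1/2,1/2]$.

Put $K_h=h^{-1}K(\cdot/h)$ and $\chi_\eta=\eta^{-1}\chi(\cdot/\eta)$.

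### 3.1. Weighted pair statistics

Let $0<h\le\eta\le1/4$. For each $i$, let $\phi_i$ be a smooth weight supported in $(0,\eta)$, which may depend on the observations of path $i$ in group $J_0$. Define

$$\widehat M(u)=-\frac1{Nm^2}\sum_{i=1}^N\sum_{j\in J_1,\,l\in J_2}Y_{ij}Y_{il}\,\frac{\partial}{\partial r}\Big[\phi_i(r)K_h(u+r-T_{il})\Big]_{r=T_{ij}}.\tag{4}$$

This is a smoothed empirical version of $\mathbb E\int\phi(r)X(r+u)dX(r)$.

**Proposition 1.** *Assume* [H1] *and* [H2]($s$), *and take $\phi_i=\chi_\eta$. There is a function $w$ supported in $[-\eta,0]$, with $|w|\le R$, such that for $u\le1-2\eta$,*
$$\mathbb E\widehat M(u)=K_h*\big(a(0)a+a*w\big)(u),\qquad \operatorname{Var}\widehat M(u)\le\frac{C}{N\eta^3}\Big(1+\frac1{n^2h^3}\Big).$$

### 3.2. Weights that locate the jumps

Set
$$\lambda=R^{-2},\quad \vartheta=\frac{R^{-4}}{32},\quad \Delta_j=\frac{60\cdot2^j}{\vartheta^2m},\quad j_n=\min\{j:2^j\ge\log n\},\quad \delta_n=2\Delta_{j_n}.$$
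Thus $\delta_n\le Cn^{-1}\log n$. We suppose that $n$ is large enough to have $\delta_n\le\eta/3$. Let $t_k=2k\Delta_0$, where $k$ ranges over the integers such that $t_k\in[\eta/3,2\eta/3]$.

For a given path, whose index we omit, we compare the two sides of $t_k$ at the scales $\Delta_0,\dots,\Delta_{j_n}$:
$$D_{k,j}=\frac1{m\Delta_j}\sum_{l\in J_0}e^{\mathrm i\lambda Y_l}\big(\mathbf 1_{(t_k,t_k+\Delta_j]}-\mathbf 1_{(t_k-\Delta_j,t_k]}\big)(T_l).$$
With $H(x)=\min\{1,(x/\vartheta-2)_+\}$, the weight of this path is

$$\phi=\sum_k\Phi_k\varphi_k,\qquad \Phi_k=H\Big(\min_{0\le j\le j_n}|D_{k,j}|\Big),\qquad \varphi_k(r)=\varphi\Big(\frac{r-t_k}{\Delta_0}\Big).\tag{5}$$

The largest scale controls false alarms. The smaller ones locate a jump to within $O(1/n)$, without a logarithmic loss.

**Proposition 2.** *Assume* [H1] *and* [H2]($s$), *and use the weights* (5). *There are $n_0$ and $C$, which may also depend on $\eta$, such that the following holds for $n\ge n_0$. There exist $c_*\ge0$ and $w\in\mathbb L^2$, supported in $[-\eta,\delta_n]$, such that $\|w\|_{\mathbb L^1}\le Cn^{-1/2}\log^2n$ and, for $u\le1-2\eta$,*
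$$\mathbb E\widehat M(u)=K_h*\big(c_*a+a*w\big)(u),\qquad \operatorname{Var}\widehat M(u)\le\frac CN\Big(1+\frac1{n^3h^3}\Big).$$
*If* [H3] *holds too, then $c_*\ge1/C$.*

The number $c_*$ and the function $w$ are unknown, and the bias $a*w$ does not decrease with $N$. It has to be removed.

### 3.3. The estimator and its risk

In both propositions, $\mathbb E\widehat M=a*\omega$ for a function $\omega$ supported in a known interval. We fit this form with $\omega$ as a free parameter. The scale of $a$ is then fixed by the functional
$$\ell(b)=\int\chi_\circ b,\qquad \chi_\circ=\chi_{1/(2R^2)}.$$
Note that $\ell(b)\ge1/(2R)$ on $\mathcal A_s$. The next result shows that the fit is stable.

**Proposition 3.** *There are $\bar\eta>0$ and $C_0$, depending only on $R,\bar s$, with the following property. Let $0<h\le\eta\le\bar\eta$, $0\le\delta\le\eta$ and $1/2\le\tau\le1-2\eta$. Let $w,\omega\in\mathbb L^2$ be supported in $[-\eta,\delta]$ and $[-2\eta,\delta]$ respectively. For $a,b\in\mathcal A_s$, put*
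$$e=a-b,\qquad G=K_h*(a+a*w)-b*\omega,\qquad \mathcal E=\|G\|_\tau+|\ell(e)|+h^s.$$
*Then*
$$\|e\|_\tau\le C_0\big(\mathcal E+\|w\|_{\mathbb L^1}\|e\|_{\tau+2\eta}+\|e\|_\delta\big).\tag{6}$$
*If $\delta=0$, we also have*
$$|e(u)|\le|G(u)|+C_0\big(\mathcal E+\|w\|\,\|e\|_{\tau+2\eta}\big),\qquad 0<u\le\tau.\tag{7}$$

The right side of (6) involves a longer interval than the left side, so we use a sequence of windows. For $0\le p\le p_N:=2+\lceil\log N\rceil$, let
$$\eta_0=\min\Big\{\bar\eta,\frac{1-S}4,\frac18,\frac1{32C_0R^2}\Big\},\qquad \eta_p=2^{-p}\eta_0,\qquad \tau_p=1-4\eta_p.$$

- $\widehat M_0$ is the statistic of Proposition 2, with $\eta=\eta_0$ and $h=\eta_0(Nn^3)^{-1/(2s+3)}$. The space $\mathcal W_0$ is $\mathbb L^2([-2\eta_0,\delta_n])$.
- For $p\ge1$, $\widehat M_p$ is the statistic of Proposition 1, with $\eta=\eta_p$ and $h=\eta_p(Nn^2)^{-1/(2s+3)}$. The space $\mathcal W_p$ is $\mathbb L^2([-2\eta_p,0])$.

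If $n<n_0$, we omit all terms with $p=0$ and put $\delta_n=\eta_0$. Define
$$[f]_p^2=\|f\|_{\tau_p}^2+\frac1{\delta_n}\int_0^{\delta_n}f^2,\qquad \gamma_p(b)=\inf_{\omega\in\mathcal W_p}[\widehat M_p-b*\omega]_p,$$
$$\widehat\ell=\Big(-\frac2{Nm^2}\sum_{i=1}^N\sum_{j\in J_1,\,l\in J_2}\chi_\circ'(T_{ij})\chi_\circ(T_{il})Y_{ij}Y_{il}\Big)_+^{1/2},$$
and the contrast

$$\Gamma(b)=N\big(\widehat\ell-\ell(b)\big)^2+\frac{\gamma_0^2(b)}{\rho_3}+\sum_{p=1}^{p_N}2^{-8p}\frac{\gamma_p^2(b)}{\rho_2}.\tag{8}$$

The estimator $\widehat a$ is the first element of a fixed sequence, dense in $\mathcal A_s$ for the uniform norm, such that $\Gamma(\widehat a)\le\inf_{\mathcal A_s}\Gamma+1$. It exists because $\Gamma$ is upper semicontinuous, and it is measurable.

**Theorem 1.** *Under* [H1] *and* [H2]($s$),
$$\mathbb E\|\widehat a-a\|_S^2\le C\Big(\frac1N+(Nn^2)^{-2s/(2s+3)}\Big).$$
*If* [H3] *holds too, the same estimator satisfies*
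$$\mathbb E\|\widehat a-a\|_S^2\le C\Big(\frac1N+(Nn^3)^{-2s/(2s+3)}\Big).$$
*The same bounds hold for $\mathbb E\|\widehat a^2-a^2\|_S^2$.*

The estimator uses $s,R,\bar s,S$. It does not use the law of $Z$ or of the errors, nor whether [H3] holds.

## 4. Optimality

In this section, the errors are standard normal. For a given driver, let $P_a$ be the law of the $n$ observations of one path. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Proposition 4.** *Assume* [H1]. *Let $b$ be a bounded measurable function on $[0,1]$ that vanishes on $[0,S/2]$, and let $B(t)=\int_0^tb$. Then*
$$\mathrm{KL}(P_{1+b},P_1)\le C\big(n^3\|B\|_\infty^2+n^2\|b\|_\infty^4\big).$$
*If $Z$ is a Brownian motion, $n^3$ can be replaced by $n^2$.*

For a set $\mathcal Z$ of driver laws, define
$$\mathcal R(\mathcal Z)=\inf_{\widetilde a}\ \sup_{a\in\mathcal A_s,\ Z\in\mathcal Z}\mathbb E\|\widetilde a-a\|_S^2,$$
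where the infimum is over all estimators based on (2).

**Theorem 2.**

(i) *For every single driver $Z$ satisfying* [H1],
$$\mathcal R(\{Z\})\ge c\big(\sigma^2/N+(Nn^3)^{-2s/(2s+3)}\big).$$

(ii) *If $Z$ is a Brownian motion, $\mathcal R(\{Z\})\ge c\rho_2$.*

(iii) *If $\mathcal Z$ is the set of pure jump drivers satisfying* [H1] *and* [H3], *then $\mathcal R(\mathcal Z)\ge c\rho_3$.*

*The same bounds hold for the estimation of $a^2$.*

Theorems 1 and 2 give the table of the introduction. They also give the rate $\rho_3$ for each known driver satisfying [H1] and [H3], provided that $\sigma>0$ is fixed or that $n\le N^{1/(2s)}$.

## 5. Adaptation

We now remove the knowledge of $s$. The procedure combines the median device of Hsu and Sabato (2016), which goes back to Nemirovski and Yudin, with the rule of Lepski (1991).

Choose $q\in\{2,3\}$ and let $N\ge100$. Form $L=\lceil16\log N\rceil$ disjoint batches of $N'=\lfloor N/L\rfloor$ paths. For the integers $k\ge0$ such that $s_k:=1+k/\log N\le\bar s$, put $r_k^2=4C\rho_q(s_k,N',n)$, with $C$ from Theorem 1.

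Compute $\widehat a$ with regularity $s_k$ on each batch. Among these $L$ estimators, let $\bar a_k$ be one at which a smallest $\|\cdot\|_S$-ball containing more than half of them is centered. Finally, set
$$\widehat k=\max\{k:\|\bar a_k-\bar a_l\|_S\le6r_l\text{ for all }l\le k\}.$$

**Theorem 3.** *Assume* [H1] *and* [H2]($s$) *for some $s\in[1,\bar s]$. If $q=3$, assume also* [H3]. *Then*
$$\mathbb E\|\bar a_{\widehat k}-a\|_S^2\le C\Big[\frac{\log N}N+\Big(\frac{\log N}{Nn^q}\Big)^{2s/(2s+3)}\Big].$$

## 6. Concluding remarks

All normalized drivers give $X$ the same covariance. Nevertheless, under [H1]–[H3], a jump component multiplies the effective sample size by $n$, and moves the passage from sparse to dense sampling from $N^{3/(4s)}$ to $N^{1/(2s)}$.

The results have limits. The loss stops at $S<1$: the value $a(u)$ acts on the data only through $Z$ on $[0,1-u]$, and our constants grow as $S\to1$. Kernels that vanish or are singular at 0, such as fractional kernels, are not covered. The lower bounds rely on the measurement errors. Lastly, (8) is a nonconvex contrast with conservative constants, and we have not studied its numerical minimization.

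## 7. Proofs

We use the notion of a form with envelope $\beta$, and Lemma 2, from Section 8.1.

### 7.1. Preliminaries on pair statistics

The paths are independent, so it is enough to prove Propositions 1 and 2 for $N=1$.

For $\psi\in C^1([0,1])$ with $\psi(1)=0$, Fubini's theorem and an integration by parts give

$$-\int_0^1X\psi'=I(\mathsf A\psi),\qquad \mathsf A\psi(v)=a(0)\psi(v)+\int_v^1a'(r-v)\psi(r)dr,\qquad \|\mathsf A\psi\|\le2R\|\psi\|.\tag{9}$$

For $f\in C_c^\infty(\mathbb R)$, put $Q(\phi,f)=-\int_0^1X(\phi V_f)'$. Suppose first that $\phi$ is deterministic. Then $Q(\phi,f)$ is a form with kernel $F(\cdot,v')=\mathsf A(\phi f(\cdot-v'))$, and hence with envelope

$$R\|f\|_\infty\big(|\phi|+\|\phi\|_{\mathbb L^1}\big).\tag{10}$$

Let $I_2$ be the off-diagonal double Itô integral on $[0,1]^2$. It satisfies $\mathbb EI_2(F)^2\le2\iint F^2$ and $I(f)I(g)=I_2(f\otimes g)+\int fg\,d[Z]$. Applying this product formula to the two parts of $F$ gives

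$$Q(\phi,f)=a(0)f(0)\int\phi\,d[Z]+a(0)I_2\big(\phi(v)f(v-v')\big)+\int\phi V_{a'}V_f\,dr.\tag{11}$$

Now let $\phi$ be any weight allowed in (4), and fix $u\le1-2\eta$. Put
$$f_u=(K_h*a)(u+\cdot),\qquad \psi_t(r)=\phi(r)K_h(u+r-t),\qquad \Sigma(t)=X^2(t)+R.$$
Since $a$ has bounded variation on $\mathbb R$, we have $\|f_u\|_\infty\le C$ and $\|f_u'\|^2\le C/h$. For $r\le\eta$, we have $\int_0^1K_h(u+r-t)X(t)dt=V_{f_u}(r)$.

Given $Z$ and the observations in $J_0$, $\widehat M(u)$ is a two-sample U-statistic with mean $Q(\phi,f_u)$. Its Hoeffding decomposition yields

$$\mathbb E\widehat M^2(u)\le\mathbb EQ^2(\phi,f_u)+\frac{\mathbb E\mathbb T_1+\mathbb E\mathbb T_2}m+\frac{\mathbb E\mathbb T_3}{m^2},\tag{12}$$

where, with all integrals over $[0,1]$,
$$\mathbb T_1=\int\Sigma\,\big(\phi'V_{f_u}+\phi V_{f_u'}\big)^2,\qquad \mathbb T_2=\int\Sigma(t)\Big(\int X\psi_t'\Big)^2dt,\qquad \mathbb T_3=\iint\Sigma(r)\Sigma(t)\psi_t'(r)^2drdt.$$

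### 7.2. Proof of Proposition 1

Taking expectations in (11), we get
$$\mathbb EQ(\chi_\eta,f)=a(0)f(0)+\int_0^\eta f(y)a'(y)\Big(\int_y^\eta\chi_\eta\Big)dy.$$
With $f=f_u$, this is the stated mean, where $w(-y)=a'(y)\int_y^\eta\chi_\eta$ for $0\le y\le\eta$.

For a deterministic weight, Lemma 2, (9) and (10) give
$$\mathbb EQ^2\le C\|\phi\|^2,\qquad \mathbb E(\mathbb T_1+\mathbb T_2)\le C\Big(\|\phi'\|^2+\frac{\|\phi\|^2}h\Big),\qquad \mathbb E\mathbb T_3\le C\Big(\frac{\|\phi'\|^2}h+\frac{\|\phi\|^2}{h^3}\Big).$$
We conclude from (12), since $\|\chi_\eta\|^2+\|\chi_\eta'\|^2\le C\eta^{-3}$ and $(nh)^{-1}\le1+(nh)^{-3}$. □

### 7.3. Proof of Proposition 2

The number of indices $k$ is of order $n$. The $\varphi_k$ have disjoint supports, with $\|\varphi_k\|^2\le\|\varphi_k\|_{\mathbb L^1}\le C/n$ and $\|\varphi_k'\|^2\le Cn$.

Let $c_\varepsilon=\mathbb Ee^{\mathrm i\lambda\varepsilon_{11}}$. By [H1], $|c_\varepsilon|\ge1-\lambda^2R/2\ge1/2$. Given the path, $D_{k,j}$ has mean
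$$\bar D_{k,j}=\frac{c_\varepsilon}{\Delta_j}\int_{t_k}^{t_k+\Delta_j}\big(e^{\mathrm i\lambda X(t)}-e^{\mathrm i\lambda X(t-\Delta_j)}\big)dt.$$
The summands of $m\Delta_jD_{k,j}$ are bounded by 1 and have second moment $2\Delta_j$. Bernstein's inequality, applied to the real and imaginary parts, gives for every fixed measurable path

$$\mathbb P\big(|D_{k,j}-\bar D_{k,j}|>\vartheta\ \big|\ X\big)\le4e^{-\vartheta^2m\Delta_j/12}\le e^{-2^{j+1}}.\tag{13}$$

**Lemma 1.** *We have $\mathbb E\Phi_k\le C/n$. If $P$ is a form with envelope $\beta$, then*
$$\mathbb E\Phi_kP^2\le\frac Cn\|\beta\|_\infty^2,\qquad \sum_k\mathbb E\Phi_kP^2\le C\|\beta\|^2.$$

*Proof.* If $\Phi_k>0$, then $|D_{k,j}|>2\vartheta$ for all $j$. Consider the first $j$ such that $|\bar D_{k,j}|>\vartheta$. If there is none, (13) at scale $j_n$ gives $\mathbb E(\Phi_k|Z)\le1/n$. If $j\ge1$, (13) at scale $j-1$ gives the bound $e^{-2^j}$. If $j=0$, we use $\Phi_k\le1$. Bounding $\mathbf 1_{|\bar D_{k,j}|>\vartheta}$ by $|\bar D_{k,j}|^2/\vartheta^2$, we find in all cases
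$$\mathbb E(\Phi_k|Z)\le\frac1n+C\sum_{j=0}^{j_n}\frac{e^{-2^j}}{\Delta_j}\int_{t_k}^{t_k+\Delta_j}\big(X(t)-X(t-\Delta_j)\big)^2dt.$$
Each increment here equals $I(\alpha)$ with $|\alpha(v)|\le R\Delta_j+R\mathbf 1_{|v-t_k|\le\Delta_j}$. Since $\sum_je^{-2^j}\Delta_j\le C/n$, we get $\mathbb E\Phi_k\le C/n$. Moreover, by Lemma 2,
$$\mathbb E\Phi_kP^2\le\frac Cn\|\beta\|^2+C\sum_je^{-2^j}\int_{|v-t_k|\le\Delta_j}\beta^2(v)dv.$$
This gives the second claim. The third follows by summation, as each $v$ is within $\Delta_j$ of at most $2^j+1$ points $t_k$. □

*Step 1: the variance.* We use the inequality $(\sum_k\Phi_kx_k)^2\le(\sum_k\Phi_k)(\sum_lx_l^2)$. By Lemma 1 and (10),
$$\mathbb EQ^2(\phi,f_u)\le\sum_{k,l}\mathbb E\Phi_kQ^2(\varphi_l,f_u)\le C\sum_l\|\varphi_l\|^2\le C.$$
In the same way, by (9),
$$\mathbb E\mathbb T_2\le C\int\sum_l\|\varphi_lK_h(u+\cdot-t)\|^2dt\le C/h.$$
Lemma 1 also bounds $\mathbb E[\Phi_k\Sigma(r)V_{f_u}^2(r)]$ and $\mathbb E[\Phi_k\Sigma(r)\Sigma(t)]$ by $C/n$. Lemma 2 gives $\mathbb E[\Sigma(r)V_{f_u'}^2(r)]\le C/h$. As the $\varphi_k$ have disjoint supports and $\phi\le1$,
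$$\mathbb E\mathbb T_1\le C\Big(n+\frac1h\Big),\qquad \mathbb E\mathbb T_3\le\frac Cn\sum_k\Big(\frac{\|\varphi_k'\|^2}h+\frac{\|\varphi_k\|^2}{h^3}\Big)\le C\Big(\frac nh+\frac1{nh^3}\Big).$$
So (12) is at most $C(1+(nh)^{-1}+(nh)^{-3})$, which proves the variance bound.

*Step 2: the mean.* Apply (11) to each $\varphi_k$. Writing $U_k(f)=I_2(\varphi_k(v)f(v-v'))$ and $W_k(f)=\int\varphi_kV_{a'}V_f$, we have
$$\mathbb EQ(\phi,f)=c_*f(0)+a(0)\sum_k\mathbb E\Phi_kU_k(f)+\sum_k\mathbb E\Phi_kW_k(f),$$
$$c_*=a(0)\sum_k\mathbb E\Big[\Phi_k\int\varphi_k\,d[Z]\Big].$$
The $\mathbb L^2(\mathbb P)$ norms of $\Phi_k$, $U_k(f)$ and $W_k(f)$ are at most $Cn^{-1/2}$, $Cn^{-1/2}\|f\|$ and $Cn^{-1}\|f\|$ respectively. By the Riesz representation theorem, the last two terms of $\mathbb EQ(\phi,f)$ therefore equal $\int f(-x)w_1(x)dx$ and $\int f(-x)w_2(x)dx$, where

$$\|w_1\|\le C,\qquad \|w_2\|\le Cn^{-1/2}.\tag{14}$$

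Taking $f=f_u$ gives the stated mean, with $w=w_1+w_2$.

Put $t_k^\pm=t_k\pm\delta_n/2$. If $f$ is supported in $(\eta,\infty)$, then $U_k(f)=W_k(f)=0$. If $f$ is supported in $(-\infty,-\delta_n)$, then $\varphi_k(v)f(v-v')$ vanishes unless $v'>t_k^+$. In that case, $U_k(f)$ and $W_k(f)$ are centered given the design, the errors and $(Z(t))_{t\le t_k^+}$, while $\Phi_k$ is a function of these variables. Hence $w_1$ and $w_2$ are supported in $[-\eta,\delta_n]$.

Next, let $f$ be supported in $(\delta_n,\infty)$. Then $\varphi_k(v)f(v-v')$ vanishes unless $v'<t_k^-<v$. On $[t_k^-,t_k^+]$, write
$$X(t)=X(t_k^-)+\widetilde X(t)+\xi(t),\qquad \widetilde X(t)=\int_{t_k^-}^ta(t-v)dZ(v).$$
Since $a$ is Lipschitz, $\mathbb E\xi^2(t)\le R^2\delta_n^2$. Define $\widetilde D_{k,j}$ and $\widetilde\Phi_k$ with $\widetilde X$ in place of $X$. The variable $U_k(f)$ is centered given the design, the errors and the increments of $Z$ after $t_k^-$. Thus $\mathbb E\widetilde\Phi_kU_k(f)=0$.

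Adding a constant to the path does not change $|D_{k,j}|$. Therefore
$$\big||D_{k,j}|-|\widetilde D_{k,j}|\big|\le\frac1{m\Delta_j}\sum_{l\in J_0}|\xi(T_l)|\mathbf 1_{|T_l-t_k|\le\Delta_j}.$$
By conditioning on the design and using $m\Delta_j\ge1$, the right side has $\mathbb L^2(\mathbb P)$ norm at most $C\delta_n$. So $\Phi_k-\widetilde\Phi_k$ has norm at most $C(j_n+1)\delta_n$, and
$$\Big|\sum_k\mathbb E\Phi_kU_k(f)\Big|\le Cn^{1/2}(j_n+1)\delta_n\|f\|\le Cn^{-1/2}(\log n)^2\|f\|.$$
This bounds the $\mathbb L^2$ norm of $w_1$ on $[-\eta,-\delta_n]$. On $[-\delta_n,\delta_n]$, its $\mathbb L^1$ norm is at most $C\sqrt{\delta_n}$, by (14). Together with the bound on $w_2$, this gives $\|w\|_{\mathbb L^1}\le Cn^{-1/2}\log^2n$.

*Step 3: the lower bound on $c_*$.* Assume [H3]. We keep only the jump part of $[Z]$ and apply the Mecke formula (Section 8.3):

$$c_*\ge\frac1R\sum_k\iint\varphi_k(r)\,x^2\,\mathbb E\Phi_k^{r,x}\,\nu(dx)dr.\tag{15}$$

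The superscript means that the path $X$ is replaced by $X+xa(\cdot-r)$.

Let $|r-t_k|\le\vartheta\Delta_0$ and $1/R\le|x|\le R$. Then $\lambda a(0)|x|\in[R^{-4},1]$. For the step path $X(t_k)+xa(0)\mathbf 1_{t>t_k}$, the modulus of $\bar D_{k,j}$ would be
$$|c_\varepsilon|\,|e^{\mathrm i\lambda a(0)x}-1|\ge R^{-4}/4=8\vartheta.$$
Let $O_k=\sup_{t_k^-\le t\le t_k^+}|X(t)-X(t_k)|$. On $[t_k^-,t_k^+]$, except between $r$ and $t_k$, the step path differs from $X+xa(\cdot-r)$ by at most $O_k+R^2\delta_n$. Hence
$$|\bar D_{k,j}^{r,x}|\ge8\vartheta-2(O_k+R^2\delta_n)-2\vartheta.$$
By (3) and Doob's inequality, $\mathbb EO_k^2\le C\delta_n$. For $n\ge n_0$, with probability at least $5/6$, we thus have $|\bar D_{k,j}^{r,x}|\ge4\vartheta$ for all $j$. The bounds (13) sum to less than $1/6$. It follows that $\mathbb P(\Phi_k^{r,x}=1)\ge2/3$.

As $\varphi_k(r)=1$, each term of the sum in (15) is at least $\vartheta\Delta_0R^{-3}$. There are at least $\eta/(12\Delta_0)$ terms, so $c_*\ge1/C$. □

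### 7.4. Proof of Proposition 3

In this proof, $C$ depends only on $R$ and $\bar s$. Put $\omega_0=K_h+K_h*w$, so that $G=e*\omega_0+b*(\omega_0-\omega)$. Let
$$\mu=\int(\omega_0-\omega),\qquad \Omega(u)=\int_{-\infty}^u(\omega_0-\omega)-\mu\mathbf 1_{u\ge0}.$$
The function $\Omega$ vanishes outside $[-2\eta,\delta]$. An integration by parts gives, on $(-\infty,\tau]$,

$$G=d+E+b(0)\Omega+b'*\Omega,\tag{16}$$

where $d=e+\mu b$ and $E=(K_h*e-e)+K_h*e*w$. We have the following bounds.

- On $[0,\tau]$, $|K_h*e-e|\le Ch^s$, by Taylor's formula.
- On $(-\infty,0)$, $K_h*e-e$ has $\mathbb L^1$ norm at most $C\int_0^h|e|\le C\sqrt\eta\,\|e\|_\tau$.
- By Young's inequality, $\|K_h*e*w\|_\tau\le C\|w\|_{\mathbb L^1}\|e\|_{\tau+2\eta}$.
- Everywhere, $|b'*\Omega|\le R\|\Omega\|_{\mathbb L^1}$.

Let $\mathcal E'$ denote the bracket in (6), and put $y=\|e\|_\tau+|\mu|$. We isolate $b(0)\Omega$ in (16) and integrate its absolute value over $[-2\eta,\delta]$. If $3\eta\le1/(2R^2)$, the term $b'*\Omega$ is absorbed, and

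$$\|\Omega\|_{\mathbb L^1}\le2R\int_{-2\eta}^\delta|G-d-E|\le C(\mathcal E'+\sqrt\eta\,y).\tag{17}$$

For $\delta<u\le\tau$, we have $\Omega(u)=0$, so that

$$|d(u)|\le|G(u)|+|E(u)|+R\|\Omega\|_{\mathbb L^1}.\tag{18}$$

Also $\|d\|_\delta\le\|e\|_\delta+R\sqrt\eta\,|\mu|$. Consequently $\|d\|_\tau\le C(\mathcal E'+\sqrt\eta\,y)$.

Since $\mu\ell(b)=\ell(d)-\ell(e)$, $\ell(b)\ge1/(2R)$ and $e=d-\mu b$, we obtain
$$y\le C(\|d\|_\tau+|\ell(e)|)\le C\mathcal E'+C\sqrt\eta\,y.$$
For $\bar\eta$ small enough, this gives $y\le C\mathcal E'$, and hence (6).

If $\delta=0$, then (7) follows from (17), (18) and $|\mu|\le C\mathcal E'$. Here we use $\|w\|_{\mathbb L^1}\le\|w\|$ and the pointwise bound $|K_h*e*w|\le C\|w\|\,\|e\|_{\tau+2\eta}$ on $(0,\tau]$. □

### 7.5. Proof of Theorem 1

Let $g(v)=\int\chi_\circ(v+y)a(y)dy$. Then $\int\chi_\circ X=I(g)$ and $\int\chi_\circ'X=I(g')$. The expression in parentheses in the definition of $\widehat\ell$ therefore has mean
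$$-2\int_0^1gg'=g^2(0)=\ell(a)^2.$$
Its variance is at most $C/N$. Since $\ell(a)\ge1/(2R)$, we get $\mathbb E(\widehat\ell-\ell(a))^2\le C/N$.

Write $M_p=\mathbb E\widehat M_p$, and define
$$\Gamma^*=1+N(\widehat\ell-\ell(a))^2+\frac{[\widehat M_0-M_0]_0^2}{\rho_3}+\sum_{p=1}^{p_N}2^{-8p}\frac{[\widehat M_p-M_p]_p^2}{\rho_2}.$$
Each $\widehat M_p$ vanishes to the left of $-2\eta_p$. Propositions 1 and 2 give $\operatorname{Var}\widehat M_0(u)\le C\rho_3$ and $\operatorname{Var}\widehat M_p(u)\le C2^{6p}\rho_2$. Hence $\mathbb E\Gamma^*\le C$.

These propositions also show that $M_p=a*\omega$ on $(-\infty,\tau_p]$ for some $\omega\in\mathcal W_p$. So $\Gamma(\widehat a)\le\Gamma(a)+1\le\Gamma^*$. None of this uses [H3].

Put $e=a-\widehat a$. By the triangle inequality, $|\ell(e)|\le2\sqrt{\Gamma^*/N}$, and there are $\omega_p\in\mathcal W_p$ such that
$$[M_0-\widehat a*\omega_0]_0\le3\sqrt{\rho_3\Gamma^*},\qquad [M_p-\widehat a*\omega_p]_p\le3\cdot16^p\sqrt{\rho_2\Gamma^*}\quad(p\ge1).$$

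For $p\ge1$, apply (6) with $\delta=0$ to $G=(M_p-\widehat a*\omega_p)/a(0)$. We have $\tau_p+2\eta_p=\tau_{p+1}$ and $C_0\|w/a(0)\|_{\mathbb L^1}\le C_0R^2\eta_p\le1/32$. Thus
$$\|e\|_{\tau_p}\le C16^p\sqrt{\rho_2\Gamma^*}+\tfrac1{32}\|e\|_{\tau_{p+1}},\qquad 1\le p\le p_N.$$
We iterate from $p=2$. The remainder is at most $2R\cdot32^{1-p_N}\le C/N$. Therefore

$$\|e\|_{\tau_2}\le C\sqrt{\rho_2\Gamma^*}.\tag{19}$$

As $S\le\tau_0\le\tau_2$, this proves the first bound. It also proves the second when $n<n_0$, since $\rho_2\le n\rho_3$.

Now assume [H3] and $n\ge n_0$. We square (7) for $p=1$ and integrate over $[0,\delta_n]$. By (19) and the definition of $[\cdot]_1$,
$$\|e\|_{\delta_n}^2\le C\delta_n\rho_2\Gamma^*.$$
Finally, apply (6) with $\delta=\delta_n$ to $G=(M_0-\widehat a*\omega_0)/c_*$. Using Proposition 2 and (19), we get
$$\|e\|_S^2\le C\Gamma^*\Big(\rho_3+\frac{\log^4n}n\rho_2\Big)\le C\Gamma^*\rho_3,$$
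because $\rho_2\le n^{2\bar s/(2\bar s+3)}\rho_3$. Taking expectations gives the second bound. The bounds for $a^2$ follow from $|\widehat a^2-a^2|\le2R|e|$. □

### 7.6. Proof of Proposition 4

*The Brownian case.* Given the design, the observations are centered Gaussian vectors. Their covariance matrices $\Sigma_0$ and $\Sigma_b$ both dominate the identity. The entries of $\Sigma_b-\Sigma_0$ have the form
$$\int_0^{r\wedge t}\big[b(r-v)+b(t-v)+b(r-v)b(t-v)\big]dv,$$
so they are bounded by $4\|B\|_\infty+\|b\|_\infty^2$. The divergence is at most the symmetrized divergence, which equals
$$\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma_b-\Sigma_0)\Sigma_b^{-1}(\Sigma_b-\Sigma_0)\big]\le\tfrac12n^2\big(4\|B\|_\infty+\|b\|_\infty^2\big)^2.$$

*The general case.* Adding an observation can only increase the divergence, so we may take $n$ even. Let $\mathbf t=(t_1<\dots<t_n)$ be the ordered design, with $t_0=0$, and relabel the observations accordingly. Put $g_l=t_l-t_{l-1}$ and $\zeta_l=Z(t_l)-Z(t_{l-1})$.

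We work under the kernel $1$, so that $Y_j=Z(t_j)+\varepsilon_j$. We reveal every second value of $Z$: let
$$\mathcal G=\sigma\big(\mathbf t,Y,Z(t_2),Z(t_4),\dots,Z(t_n)\big).$$
A bar denotes conditional expectation given $\mathcal G$.

*Step 1: reduction to a linear term.* Let $\mu_j=I(b(t_j-\cdot))$, with $b$ extended by 0. The likelihood ratio of $(\mathbf t,Z,Y)$ is
$$\mathcal L=\exp(U-|\mu|^2/2),\qquad U=\sum_j\mu_j\varepsilon_j.$$
With $\Lambda(z)=(1+z)\log(1+z)-z$, the data processing inequality gives $\mathrm{KL}(P_{1+b},P_1)\le\mathbb E\Lambda(\bar{\mathcal L}-1)$.

The function $\Psi(z)=\Lambda(|z|)$ is convex, and $\Psi(z)\le z^2/2$. On $[-1,\infty)$, we have $\Psi\le\Lambda\le4\Psi$. Since $\Lambda'$ is concave and $\Lambda'(0)=0$, we have $\Psi(2z)\le4\Psi(z)$, and hence $\Psi(y+z)\le2\Psi(y)+2\Psi(z)$. Put $W=\mathcal L-1-U$. By Jensen's inequality,
$$\mathrm{KL}(P_{1+b},P_1)\le4\mathbb E\bar U^2+8\mathbb E\Psi(W).$$

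Condition on $(\mathbf t,Z)$. If $|\mu|\le1$, the second moment of $W$ is $e^{|\mu|^2}-1-|\mu|^2\le|\mu|^4$. If $|\mu|>1$, we use $\Psi(W)\le2\Lambda(\mathcal L-1)+U^2$, whose mean is $2|\mu|^2$. Thus $\mathbb E\Psi(W)\le2\mathbb E|\mu|^4$, and

$$\mathrm{KL}(P_{1+b},P_1)\le4\mathbb E\bar U^2+Cn^2\|b\|_\infty^4.\tag{20}$$

*Step 2: independent blocks.* Fix $\mathbf t$. If $f$ has integral zero on each cell $(t_{l-1},t_l]$, then $I(f)$ is centered given the $\zeta_l$, as one sees by differentiating the joint characteristic function. Therefore
$$\mathbb E(U|\mathbf t,\zeta,\varepsilon)=\sum_{l\le j}c_{jl}\,\varepsilon_j\frac{\zeta_l}{g_l},\qquad c_{jl}=B(t_j-t_{l-1})-B(t_j-t_l).$$
The coefficient $c_{jj}$ vanishes unless $g_j>S/2$. So the sum of the diagonal terms has second moment at most $C\|B\|_\infty^2$.

For the other terms, consider the independent blocks $(\zeta_{2k-1},\zeta_{2k},\varepsilon_{2k-1})$ and $(\varepsilon_{2k})$. Given $\mathbf t$, the field $\mathcal G$ is generated by the variables
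$$\zeta_{2k-1}+\zeta_{2k},\qquad \zeta_{2k-1}+\varepsilon_{2k-1},\qquad \varepsilon_{2k},$$
each of which is a function of one block. Order the blocks by the index of their error. If $l<j$, the block of $\zeta_l$ strictly precedes that of $\varepsilon_j$. Hence $\overline{\varepsilon_j\zeta_l}=\bar\varepsilon_j\bar\zeta_l$, a product of independent centered variables.

For a given parity of $l$, distinct pairs $(j,l)$ involve distinct pairs of blocks, so the corresponding products are orthogonal. It follows that

$$\mathbb E\bar U^2\le C\|B\|_\infty^2\Big(1+n\sum_{l=1}^n\mathbb E\frac{\bar\zeta_l^2}{g_l^2}\Big).\tag{21}$$

*Step 3: small gaps.* It remains to prove that $\mathbb E(\bar\zeta_l^2/g_l^2)\le Cn$. Jensen's inequality is not enough here, since $\mathbb E(1/g_l)=\infty$.

Fix $\mathbf t$ again, and let $l\in\{2k-1,2k\}$. Put
$$g=g_{2k-1}+g_{2k},\qquad x=g_l/g,\qquad \zeta=\zeta_{2k-1}+\zeta_{2k},\qquad D=\zeta_l-x\zeta.$$
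If $\psi$ is the characteristic exponent of $Z$, then
$$\mathbb Ee^{\mathrm iu\zeta+\mathrm i\theta D}=\exp\big[xg\psi(u+(1-x)\theta)+(1-x)g\psi(u-x\theta)\big].$$
Differentiating at $\theta=0$, we find $\mathbb E(D|\zeta)=0$ and
$$\mathbb E(D^2e^{\mathrm iu\zeta})=-x(1-x)g\psi''(u)e^{g\psi(u)}.$$
Comparison with the case $x=1/2$ shows that
$$v:=\mathbb E(D^2|\zeta)=x(1-x)\,\mathbb E\big((\zeta'-\zeta'')^2\,\big|\,\zeta\big),$$
where $\zeta'$ and $\zeta''$ are the increments of $Z$ over the two halves of $(t_{2k-2},t_{2k}]$. By the moment formula (22), $\mathbb Ev^2\le Cx^2g$ and $\mathbb ED^6\le Cxg$.

Now $\bar\zeta_l=x\zeta+\mathbb E(D|\zeta,D\pm\varepsilon_{2k-1})$, where the sign depends on the parity of $l$. Apply Lemma 3 conditionally on $\zeta$, with $A^2=1+\frac12\log(1/x)$. This gives
$$\frac{\mathbb E(\bar\zeta_l^2|\mathbf t)}{g_l^2}\le\frac Cg\Big(\frac1{\sqrt x}+\frac1{x(1+\log(1/x))^2}\Big).$$
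Under the uniform design, $x$ is uniform on $[0,1]$ and independent of $g$. Moreover $g$ has the Beta$(2,n-1)$ law, so $\mathbb E(1/g)=n$. The bracket is integrable in $x$, which proves the claim. Inserting it into (21) and (20) ends the proof. □

### 7.7. Proof of Theorem 2

*The nonparametric terms.* Take $q=3$ in general, and $q=2$ for a Brownian driver. Let $\psi\ne0$ be a smooth function with compact support in $(0,1)$ and $\int\psi=0$. Put $D=\lceil8(Nn^q)^{1/(2s+3)}\rceil$ and $h=S/(2D)$. For $\theta\in\{0,1\}^D$, let
$$b_\theta(t)=\kappa h^s\sum_{k=1}^D\theta_k\,\psi\Big(\frac{t-S/2}h-k+1\Big).$$
For a small enough constant $\kappa$, we have $1+b_\theta\in\mathcal A_s$ and $|b_\theta|\le1/2$. The primitive of $b_\theta$ is bounded by $C\kappa h^{s+1}$. Since $s\ge1$, we have $h^{4s}\le h^{2s+2}$, and Proposition 4 gives
$$N\,\mathrm{KL}(P_{1+b_\theta},P_1)\le C\kappa^2Nn^qh^{2s+2}\le C\kappa^2D.$$
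If $\theta$ and $\theta'$ differ in at least $D/8$ places, then $\|b_\theta-b_{\theta'}\|_S^2\ge c\kappa^2h^{2s}$. For $\kappa$ small, the Varshamov–Gilbert and Fano bounds of Section 8.3 give a risk of at least $c(Nn^q)^{-2s/(2s+3)}$.

*The term $\sigma^2/N$.* Suppose that $\sigma>0$. We compare the kernels $1$ and $e^{-\theta t}$, with $\theta=\sigma/\sqrt N$. For the second, $dX=dZ-\theta X\,dt$. Reveal the whole path $X$ and the jump part of $Z$. By Girsanov's theorem, applied conditionally on this jump part, the divergence per path is
$$\frac{\theta^2}{2\sigma^2}\int_0^1\mathbb EX^2(t)dt\le\frac1{2N}.$$
The two kernels are at distance at least $c\theta$. The two-point bound completes the proof of (i) and (ii).

*The term $1/N$ in* (iii). For $\theta\in\{0,N^{-1/2}\}$, take $a=\sqrt{1+\theta}$. Let $Z$ be compound Poisson with intensity $1+\theta$ and symmetric jumps $\pm(1+\theta)^{-1/2}$. Assumptions [H1]–[H3] hold. The process $X$ is compound Poisson with intensity $1+\theta$ and jumps $\pm1$, so the divergence per path is at most $1/N$. The two-point bound gives $c/N$. Together with (i), this proves (iii).

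All the kernels used above exceed $1/3$. Their squares are thus separated by at least $2/3$ times their distances, which gives the bounds for $a^2$. □

### 7.8. Proof of Theorem 3

Let $k_*$ be the largest $k$ with $s_k\le s$, and let $k\le k_*$. By Theorem 1 and Markov's inequality, each batch estimator is within $r_k$ of $a$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-L/8}\le N^{-2}$. In that case, the ball defining $\bar a_k$ has radius at most $2r_k$ and contains one of these estimators. Hence $\|\bar a_k-a\|_S\le3r_k$.

Suppose that this holds for all $k\le k_*$. As $r_k$ is nonincreasing, $\widehat k\ge k_*$, and so $\|\bar a_{\widehat k}-a\|_S\le9r_{k_*}$. The complementary event contributes at most $4R^2(k_*+1)N^{-2}\le C/N$ to the risk.

It remains to check that $r_{k_*}^2\le C\rho_q(s,N',n)$. If $n\le N$, this follows from $s-s_{k_*}\le1/\log N$. If $n>N$, both sides are of order $1/N'$. □

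## 8. Appendix

### 8.1. Moments

Put $\kappa_2=1$ and $\kappa_j=\int x^j\nu(dx)$ for $3\le j\le6$. Under [H1], $|\kappa_j|\le1+R$. For bounded $f_1,\dots,f_p$ and $p\le6$, the moment–cumulant formula reads

$$\mathbb E\prod_{i=1}^pI(f_i)=\sum_\pi\prod_{J\in\pi}\kappa_{|J|}\int_0^1\prod_{i\in J}f_i,\tag{22}$$

where $\pi$ ranges over the partitions of $\{1,\dots,p\}$ without singletons.

Let $\beta\ge0$ be a bounded function on $[0,1]$. A *form with envelope $\beta$* is a random variable of one of the following types:

- $I(F)$, with $|F|\le\beta$;
- $\int_0^1I(f_r)I(g_r)dr$, where $f,g$ are bounded and jointly measurable, and the kernel $F(v,v')=\int_0^1f_r(v)g_r(v')dr$ satisfies $|F(v,v')|\le\beta(v)$ for all $v,v'$.

For example, $I(f)I(g)$ has envelope $\|g\|_\infty|f|$.

**Lemma 2.** *Assume* [H1]. *If $P$ is a form with envelope $\beta$ and $\alpha$ is bounded, then*
$$\mathbb EP^2\le C\|\beta\|^2,\qquad \mathbb E\,I(\alpha)^2P^2\le C\|\alpha\|_\infty\Big(\|\beta\|^2\int_0^1|\alpha|+\int_0^1|\alpha|\beta^2\Big).$$

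*Proof.* By (22) and Fubini's theorem, each expectation is a sum over partitions of at most six time variables. Each term is a bounded constant times the integral of the product of the kernels, with the variables of a block set equal.

Bound the two copies of $F$ by $\beta(v)\beta(v')\le(\beta^2(v)+\beta^2(v'))/2$. This gives the first inequality. For the second, also bound one copy of $\alpha$ by $\|\alpha\|_\infty$. The remaining factors $|\alpha|$ and $\beta^2$ lie either in different blocks or in the same block, which gives the two terms. □

### 8.2. An inequality for Gaussian errors

**Lemma 3.** *Let $D$ be centered with variance $v$, and let $y=D+\varepsilon$, where $\varepsilon$ is an independent standard normal variable. For every $A\ge1$,*
$$\mathbb E\big[\mathbb E(D|y)^2\big]\le8e^{A^2}v^2+2A^{-4}\mathbb ED^6.$$

*Proof.* If $v>1$, the left side is at most $v\le v^2$. Suppose that $v\le1$, and write $D=D_1+D_2$ with $D_1=D\mathbf 1_{|D|\le A}$. Then $\mathbb ED_2^2\le A^{-4}\mathbb ED^6$ and $|\mathbb ED_1|=|\mathbb ED_2|\le v$.

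The density of $y$ with respect to the standard normal law $\gamma$ is $z\mapsto\mathbb Ee^{zD-D^2/2}$. By Jensen's inequality, it is at least $e^{-v/2}\ge1/2$. With $D_1'$ an independent copy of $D_1$, we get
$$\mathbb E\big[\mathbb E(D_1|y)^2\big]\le2\int\big(\mathbb ED_1e^{zD_1-D_1^2/2}\big)^2\gamma(dz)=2\mathbb E\big[D_1D_1'e^{D_1D_1'}\big]\le2v^2+2e^{A^2}v^2.$$
The last step uses $|e^x-1|\le|x|e^{|x|}$. The result follows from $(x+x')^2\le2x^2+2x'^2$. □

### 8.3. Standard results

*Mecke formula* (Last and Penrose (2017), Theorem 4.1). If $\Pi$ is a Poisson process with $\sigma$-finite intensity $\pi$ and $F\ge0$ is measurable, then
$$\mathbb E\int F(z,\Pi)\,\Pi(dz)=\int\mathbb EF(z,\Pi+\delta_z)\,\pi(dz).$$

*Varshamov–Gilbert bound* (Tsybakov (2009), Lemma 2.9). For $D\ge8$, the cube $\{0,1\}^D$ has a subset, consisting of 0 and at least $2^{D/8}$ other points, whose pairwise Hamming distances are at least $D/8$.

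*Two-point and Fano bounds* (Tsybakov (2009), Theorems 2.2 and 2.5). Let $\mathbb P_0,\dots,\mathbb P_M$ be laws of the data whose parameters are at pairwise distances at least $r$. Suppose that either $M=1$ and $\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le1$, or $M\ge2$ and $\max_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le(\log M)/16$. Then every estimator has maximal quadratic risk at least $cr^2$, for a numerical constant $c>0$.
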